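# Time versus Noise in On-line Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer and Long showed that a concept class which can be learned with $M$ mistakes can be learned with $O(M+\eta)$ mistakes when $\eta$ labels are wrong. Their algorithm takes time exponential in $M$. We study how much of this guarantee survives under a time bound. For $1\le r\le M$, a randomized learner can achieve $O(M+\eta M/r)$ expected mistakes with a time overhead of $2^{O(r)}$, up to polynomial factors. Assuming exponentially secure pseudorandom functions, we show that this tradeoff is optimal up to constant factors, in the worst case over classes, when $r$ is between suitable constant multiples of $\log M$ and $M$, and $r\le\eta\le2^r$. Assuming only one-way functions secure against polynomial-size circuits, we construct efficiently learnable classes on which every polynomial-time learner makes $M^{1-\epsilon}\eta$ mistakes, for any fixed $\epsilon>0$ and any polynomially bounded $\eta$. Under the exponential assumption, we also show that the rate of malicious noise tolerated by Kearns and Li's general transformation of PAC learners is optimal for polynomial-time learning. The lower bounds come from an unconditional theorem: functions with $s$-bit descriptions can be approximated, with error $s/t$ under any distribution, by a class that is efficiently learnable with $4t$ mistakes.

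## 1 Introduction

A learner that is told which labels are wrong can ignore them. Auer and Long [3] showed that this information can be withheld at little cost. Their learner follows both answers to each question "is this label wrong?" and takes a weighted vote over the resulting copies of a noise-free learner. A mistake bound of $M$ becomes $O(M+\eta)$ in the presence of $\eta$ wrong labels, but the number of copies is exponential. The obvious efficient alternative is to restart the noise-free learner whenever it makes $M+1$ mistakes. This costs up to $M+1$ mistakes for each wrong label.

We show that, under standard assumptions, restarting is nearly the best that can be done in general in polynomial time. Under a stronger assumption we determine the tradeoff between the two methods: in time $2^r$, each wrong label costs $\Theta(M/r)$ mistakes in the worst case.

The main difficulty is to build a class which is easy on *every* correctly labeled sequence, but which a few wrong labels make hard. It is natural to take a pseudorandom function and store its key in the labels of a few special examples. However, an on-line environment need never present those examples. Our technique makes their absence informative. The special examples depend on the key in such a way that any sufficiently large set of examples that avoids them determines a short list of possible keys, and the list can be found quickly.

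Section 2 states and proves the main lower bound. Section 3 gives a form of it that uses no cryptography: a general polynomial improvement on restarting would yield an efficient learner for all circuits. Section 4 gives the matching randomized algorithm. Section 5 treats the PAC model, where our classes tolerate random classification noise but almost no malicious noise. Section 6 lists what is left open. Our classes are constructed for the purpose, and we prove no new lower bound for a familiar class such as halfspaces.

## 2 On-line learning with and without noise in bounded time

We use the mistake-bound model [16]. The environment fixes a target $f$ in a class $F\subseteq\{0,1\}^X$. In each trial the learner receives an example in $X$, predicts a bit, and receives a label. It makes a *mistake* if the prediction differs from the label. The label is *wrong* if it differs from the value of $f$. We write $\eta$ for a bound on the number of wrong labels. In our lower bounds the learner may know $\eta$, and the sequence of labeled examples is fixed in advance.

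Lower bounds in this model also apply to learning from arbitrary equivalence queries [2] with $\eta$ incorrect counterexamples, if the learner is charged for evaluating its hypotheses. To see this, predict with the current hypothesis and return each mistake as a counterexample.

A family $(F_M)$ of classes, indexed by all sufficiently large powers of two, is *efficiently learnable* if its examples have length polynomial in $M$, and a single deterministic algorithm makes at most $M$ mistakes on every correctly labeled sequence for $F_M$, in time polynomial in $M$ per trial. A learner for the noisy problem is *efficient* if its time on trial $i$ is polynomial in $M$, $\eta$ and $i$.

Throughout, $g$ is a collection of functions $g_u:\{0,1\}^s\to\{0,1\}$, one for each $s$ and each $u\in\{0,1\}^s$, such that $g_u(x)$ is computable from $u$ and $x$ in polynomial time. Let $S(s)\le2^s$. We call $g$ *$S$-secure* if, for all large $s$, no oracle circuit of size $S(s)$ distinguishes $g_u$, for uniformly random $u$, from a uniformly random function with advantage more than $1/8$. If there are one-way functions secure against polynomial-size circuits, then some $g$ is $S$-secure for every polynomial $S$ [11, 13]. We call $g$ *exponentially secure* if it is $2^{\delta s}$-secure for some $\delta>0$.

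**Theorem 2.1** *Let $g$ be $S$-secure. There is a constant $c$ such that, for all large $s$ and every power of two $M\ge64s$, there is a class $F$ with the following properties.*

1. *$F$ is learned with at most $M$ mistakes on correctly labeled sequences, in time polynomial in $M$ per trial, by a deterministic algorithm that is given $s$ and $M$.*
2. *Let $\eta,\tau\ge1$ be integers with $(\tau\eta M)^c\le S(s)$. For every randomized learner that uses at most $\tau$ steps on each of its first $\eta M$ trials, there are a target in $F$ and a sequence with at most $\eta$ wrong labels on which the learner's expected number of mistakes is at least*
$$\frac{\eta M}{512\,s}.$$

Two choices of $s$ are of particular interest.

**Corollary 2.2** *Assume that there are one-way functions secure against polynomial-size circuits, and let $0<\epsilon\le1$. There is an efficiently learnable family $(F_M)$ with the following property. For every efficient randomized learner, every polynomial $p$, all large $M$, and all $1\le\eta\le p(M)$, some sequence with at most $\eta$ wrong labels forces at least $M^{1-\epsilon}\eta$ expected mistakes.*

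**Proof:** We may assume that $\epsilon$ is rational. Take $s=\lfloor M^{\epsilon/2}\rfloor$. Then $(\tau\eta M)^c$ is bounded by a polynomial in $s$, and $512s\le M^\epsilon$ for large $M$. □

Since $p$ is arbitrary, allowing the learner an additional $\mathrm{poly}(M)$ mistakes does not help it.

**Corollary 2.3** *Assume that an exponentially secure $g$ exists. There is an $a>0$ such that the following holds for every large power of two $M$ and every integer $r$ with $\log_2M\le r\le aM$. Some class can be learned without noise with $M$ mistakes, in time polynomial in $M$ per trial, although for each $1\le\eta\le2^r$, every randomized learner that uses $2^r$ steps per trial makes at least $a\eta M/r$ expected mistakes on some sequence with at most $\eta$ wrong labels.*

**Proof:** Here $\tau\eta M\le2^{3r}$. Take $s=\lceil3cr/\delta\rceil$, and choose $a$ small enough that $M\ge64s$ and $a/r\le1/(512s)$. □

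In particular, taking $r$ to be a small multiple of $M$ shows that, under this assumption, any general method that achieves $O(M+\eta)$ mistakes needs time $2^{\Omega(M)}$.

Without a time bound, the cost of noise is well understood [3, 6, 18], and Filmus, Hanneke, Mehalel and Moran [10] give sharp bounds for randomized learners. The computational lower bounds known to us in the distribution-free setting rely on the hardness of particular problems. For halfspaces, these are refuting random constraint systems [7] and lattice problems [20]. Since parities of $M$ variables can be learned with $M$ mistakes, one can also obtain a bound like that of Corollary 2.2 by assuming that learning parities is hard at noise rate about $M^{-1+\epsilon}$. Hardness at such low rates implies public-key encryption [1], and it is not known to follow from one-way functions.

The idea of making a cryptographic key recoverable from a learner's data is due to earlier work [5, 8, 9, 19]. Blanc, Huang, Malkin and Servedio [4] use it to separate noise models when the distribution is fixed. What is needed here in addition is that the key be recoverable whichever examples the environment chooses. The next theorem provides this. It makes no security assumption.

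**Theorem 2.4** *Let $t\ge16s$ be a power of two. There are a set $Z$ of strings of length polynomial in $t$, a nonempty subset $Z^*\subseteq Z$, and a class*
$$F_{s,t}=\{f_{z,u,\sigma}:\ z\in Z^*,\ u\in\{0,1\}^s,\ \sigma\in\{1,\dots,t\}\}$$
*over the domain $Z\times\{0,1\}^s$, with the following properties.*

1. *A uniformly random element of $Z$ can be generated in polynomial time, and it belongs to $Z^*$ with probability at least $1-2^{-4ts}$.*
2. *A deterministic algorithm learns $F_{s,t}$ with at most $4t$ mistakes, in time polynomial in $t$ per trial.*
3. *For all $z\in Z^*$ and $u,x\in\{0,1\}^s$, there are at most $s$ values of $\sigma$ for which $f_{z,u,\sigma}(z,x)\ne g_u(x)$.*

Property 3 implies that, for any $u$ and any distribution on $x$, some concept in $F_{s,t}$ disagrees with $g_u$ with probability at most $s/t$.

**Proof:** Let $K=4ts$. A *seed* $z\in Z$ describes $s$ hash functions
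$$H_j:\{0,1\}^s\times\{0,1\}^j\to\{1,\dots,t\},\qquad j=1,\dots,s.$$
For a random seed these functions are independent of one another, and the values of each at any $3tK$ distinct arguments are independent and uniform. A random polynomial of degree less than $3tK$ over a binary field of size at least $2^{2s}t$, with its output truncated to $\log_2t$ bits, serves for each $H_j$ [21]. Seeds then have polynomial length, and the functions can be evaluated in polynomial time.

Write $v_{\le j}$ for the first $j$ bits of a string $v$. Say that $x$ *refutes* $(\sigma,v)$ if
$$H_j(x,v_{\le j})=\sigma\quad\text{for some }1\le j\le|v|.$$
Define
$$f_{z,u,\sigma}(z',x)=\begin{cases}0&\text{if }z'=z,\ g_u(x)=0,\text{ and }x\text{ does not refute }(\sigma,u),\\1&\text{otherwise.}\end{cases}$$
If $f_{z,u,\sigma}(z,x)\ne g_u(x)$, then $\sigma$ is one of the $s$ values $H_j(x,u_{\le j})$. This proves property 3.

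For $R\subseteq\{0,1\}^s$, let
$$L_j(R,\sigma)=\{v\in\{0,1\}^j:\ \text{no }x\in R\text{ refutes }(\sigma,v)\}.$$
The set $L_0(R,\sigma)$ contains only the empty string, and each member of $L_j(R,\sigma)$ extends a member of $L_{j-1}(R,\sigma)$. Let $Z^*$ be the set of seeds for which
$$|L_j(R,\sigma)|<K\qquad\text{for all }j,\ \text{all }\sigma,\ \text{and all }R\text{ with }|R|=3t.\tag{1}$$

To prove property 1, fix $R$, $\sigma$ and $j\ge1$. Condition on any values of $H_1,\dots,H_{j-1}$ for which $|L_{j-1}(R,\sigma)|<K$. The members of this list have fewer than $2K$ one-bit extensions, so there are at most $4^K$ sets of $K$ extensions. For such a set to lie in $L_j(R,\sigma)$, the function $H_j$ must avoid the value $\sigma$ at $3tK$ distinct arguments. This has probability $(1-1/t)^{3tK}\le e^{-3K}$. Hence
$$\Pr\big[\,|L_{j-1}(R,\sigma)|<K\text{ and }|L_j(R,\sigma)|\ge K\,\big]\le(4e^{-3})^K<4^{-K}.$$
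If (1) fails, then one of these events occurs. There are at most $ts\,2^{3ts}\le2^{4ts}$ choices of $(R,\sigma,j)$. So (1) fails with probability at most $2^{4ts}4^{-K}=2^{-4ts}$.

It remains to describe the learner. It works in two phases.

- In the first phase it predicts 1, except on examples that it has already seen with label 0. Each mistake is a new example $(z,x)$ with label 0, where $z$ is the target's seed. After $3t$ mistakes the learner knows $z$ and a set $R$ of $3t$ distinct strings $x$, none of which refutes the target's pair $(\sigma,u)$.

- It then computes $L_1(R,\sigma'),\dots,L_s(R,\sigma')$ for every $\sigma'$, obtaining each list from the previous one by trying both extensions of each member. By (1), this takes polynomial time. The result is a list of fewer than $tK$ concepts which includes the target. In the second phase the learner predicts by majority vote over the listed concepts that are consistent with the labels seen so far.

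Each mistake in the second phase at least halves the number of voters. The total number of mistakes is therefore at most
$$3t+\log_2(4t^2s)\le3t+3\log_2t\le4t,$$
since $4s\le t$ and $t\ge16$. □

The search by prefixes is like that of Goldreich and Levin [12]. It explains why the number of mistakes does not grow with the length of the examples. An environment that chooses $R$ adversarially can keep many false keys alive, so $K$ must be large. But each round of the search only doubles the list, and $3t$ examples suffice to undo a doubling. The environment's freedom therefore affects the running time and costs only logarithmically many further mistakes.

**Proof of Theorem 2.1:** Let $t=M/4$ and $F=F_{s,t}$. Part 1 is property 2 of Theorem 2.4.

For part 2, fix $z\in Z^*$ and put
$$T=\left\lfloor\frac{\eta t}{8s}\right\rfloor\ge\frac{\eta t}{16s}.$$
We have $T\le\eta M\le2^s$. Let $x_1,\dots,x_T$ be the first $T$ strings of length $s$. Choose $u$ and $\sigma$ uniformly and independently, let the target be $f_{z,u,\sigma}$, and present the examples $(z,x_1),\dots,(z,x_T)$ with the labels $g_u(x_1),\dots,g_u(x_T)$.

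Suppose first that $g_u$ is replaced by a random function. The number of mistakes is then binomial with parameters $T$ and $1/2$, so it is at least $T/2$ with probability at least $1/2$. This event can be tested by a randomized oracle circuit that has $z$ built in and simulates the learner. For a suitable constant $c$, the circuit has size at most $(\tau\eta M)^c\le S(s)$. By security, the event has probability at least $3/8$ when the labels come from $g_u$.

By property 3, for each $u$ the expected number of wrong labels is at most $Ts/t\le\eta/8$. The probability of more than $\eta$ wrong labels is thus at most $1/8$.

With probability at least $1/4$, then, there are at most $\eta$ wrong labels and at least $T/2$ mistakes. Consequently some fixed $(u,\sigma)$ gives at most $\eta$ wrong labels and makes the learner err $T/2$ times with probability at least $1/4$. Its expected number of mistakes is at least
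$$\frac T8\ge\frac{\eta t}{128s}=\frac{\eta M}{512s}.\qquad\square$$

The labels in this proof are exactly the values of $g_u$. The reduction never needs to know which of them are wrong, so it is harmless that the set of wrong labels depends on the key.

## 3 An application without cryptographic assumptions

Theorem 2.4 also reduces the noise-free learning of arbitrary circuits to the noisy learning of an easy class.

**Theorem 3.1** *Suppose that, for some $\epsilon>0$, every efficiently learnable family $(F_M)$ has an efficient deterministic learner that makes at most $M^{1-\epsilon}\eta+\mathrm{poly}(M)$ mistakes when at most $\eta$ labels are wrong. Then Boolean circuits can be learned with polynomially many mistakes in polynomial time per trial. The learner for circuits makes random choices only before the first trial, and these succeed, for all targets and sequences, except with exponentially small probability.*

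**Proof:** We may assume that $\epsilon\le1$ is rational. Let $g_u$ be the circuit described by $u$, with descriptions and inputs padded to length $s$. Apply the hypothesis to the family $F_M=F_{s,t}$, where $t=M/4$ and $s=\lfloor M^{\epsilon/2}\rfloor$. Let $B$ be the resulting learner, and let the polynomial $P=P(M)$, with integer values, bound its additive term. For large $M$,
$$M^{1-\epsilon}\cdot\frac st\le4M^{-\epsilon/2}\le\frac12.$$

To learn circuits of a given size, choose a polynomially large $M$ for which their descriptions fit in $s$ bits. Put $T=2P+1$ and $\eta=\lfloor Ts/t\rfloor$, and choose $z\in Z$ at random. On an example $x$, predict as $B$ does on $(z,x)$. If the prediction is right, restore $B$ to its previous state. Otherwise give it the label. We cut $B$ off if it exceeds its time bound.

Assume that $z\in Z^*$ and that this learner makes $T$ mistakes on a target $g_u$. Then $B$ has been run on a sequence of $T$ examples labeled by $g_u$, and it has erred on all of them. By property 3 of Theorem 2.4, there is a $\sigma$ for which at most $\eta$ of these labels disagree with $f_{z,u,\sigma}$. Hence
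$$T\le M^{1-\epsilon}\eta+P\le T/2+P,$$
which contradicts the choice of $T$. □

## 4 Randomized learning in the presence of noise

We now match Corollary 2.3. The algorithm follows a random sample of the branches in the tree of Auer and Long [3], and combines them by Weighted Majority [18]. It relies on the observation, used by Kearns and Li [15] in the PAC model, that one of many random runs is likely to avoid all the bad examples.

The guarantee holds even if the environment sees the learner's state before choosing each example and label. It therefore applies to equivalence queries as well.

**Theorem 4.1** *Suppose that a deterministic algorithm $A$ learns $F$ with at most $M\ge1$ mistakes, and that it needs at most $\tau_0$ steps to process $M$ or fewer correctly labeled examples and make one further prediction. For every integer $1\le r\le M$, there is a randomized learner that uses $4^r\,\mathrm{poly}(\tau_0,M)$ steps per trial and, for every $\eta$, makes at most*
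$$136\,M\,(1+\eta/r)$$
*expected mistakes when at most $\eta$ labels are wrong.*

On the classes of Corollary 2.3, this algorithm runs in time $2^r$ and makes $O(\eta M/r)$ mistakes, provided that $r$ is at least a sufficiently large multiple of $\log M$ and $\eta\ge r$. (Use the theorem with $\lfloor r/4\rfloor$ in place of $r$.) The two bounds then agree up to a constant factor.

**Proof:** The learner works in epochs. At the start of an epoch it creates $N=64\cdot4^r$ copies of $A$, each with weight 1 and an empty list of examples. A copy predicts as $A$ does after processing the copy's list. If the list has more than $M$ entries, or the computation exceeds $\tau_0$ steps, the copy predicts 0. The master predicts by weighted majority vote.

Nothing changes when the master is right. When it is wrong, each copy that predicted wrongly has its weight halved and tosses a fair coin. On heads, it appends the labeled example to its list. The epoch ends after $68M$ mistakes of the master.

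Call a completed epoch *cheap* if at most $r$ of its mistakes were on wrong labels. We show that, whatever has happened earlier, an epoch is completed and cheap with probability at most $1/2$.

Call a copy *clean* if every label in its list is correct. When the master errs on a wrong label, each clean copy stays clean with probability at least $1/2$, independently of the others. If there are at least $b$ clean copies beforehand, then by the Chernoff bound at least $b/4$ remain, except with probability $e^{-b/16}$. Thus some copy stays clean through the first $r$ such trials, except with probability at most
$$\sum_{j\ge1}e^{-4\cdot4^j}<0.01.$$

Think of each copy's coins as drawn in advance and revealed as needed. By Hoeffding's inequality, the first $20M$ coins of a given copy contain at most $M$ heads with probability at most $e^{-8.1M}$. Since $N\le2^{8M}$, the probability that this happens for some copy is at most $2^{8M}e^{-8.1M}<0.1$.

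Suppose that neither exception occurs and that the epoch is completed and cheap. Some copy is clean at the end. Its list is a correctly labeled sequence on which $A$ errs at every trial, so the list has at most $M$ entries. The copy has therefore tossed fewer than $20M$ coins, and its weight exceeds $2^{-20M}$. But each mistake of the master multiplies the total weight by at most $3/4$, so the total weight is at most
$$2^{8M}(3/4)^{68M}<2^{-20M}.$$
This contradiction proves the claim.

Fix any finite number of trials. Let $E$ be the number of epochs started, and let $C$ be the number that are completed and cheap. At most $\eta/r$ completed epochs are not cheap, so $E\le C+\eta/r+1$. By the claim, $\mathbf E[C]\le\mathbf E[E]/2$. Hence $\mathbf E[E]\le2(1+\eta/r)$. Each epoch contains at most $68M$ mistakes. □

## 5 PAC learning with noise

In PAC learning with *malicious noise* of rate $\beta$, each example is, with probability $1-\beta$, drawn from an unknown distribution $\mathcal D$ and labeled by the target. Otherwise it is an arbitrary labeled example chosen by an adversary. The error of a hypothesis is measured under $\mathcal D$.

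Kearns and Li [15] showed that a polynomial-time PAC learner that uses $m$ examples, for constant accuracy and confidence, can be converted into a polynomial-time learner that tolerates malicious noise of rate $\Omega((\log m)/m)$. By Littlestone's conversion [17], the class $F_{s,t}$ has a polynomial-time PAC learner with $m=O(t)$ for constant accuracy and confidence.

In the next theorem, the running time of a learner includes the time to evaluate its hypothesis on one example.

**Theorem 5.1** *Let $g$ be $S$-secure. There is a constant $c$ such that, for all large $s$, every power of two $t\ge16s$, and every $\tau$ with $(\tau t)^c\le S(s)$, no algorithm running in time $\tau$ does either of the following with probability at least $15/16$.*

1. *Achieve error at most $1/8$ for every target in $F_{s,t}$ and every distribution, under malicious noise of rate $s/t$.*
2. *Achieve error at most $\frac{t}{8s}\,\mathrm{opt}+\frac1{16}$ for every distribution on labeled examples, where $\mathrm{opt}$ is the least error of a concept in $F_{s,t}$.*

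Thus one-way functions secure against polynomial-size circuits rule out any general polynomial-time transformation that tolerates rate $m^{-1+\epsilon}$. With an exponentially secure $g$, we may take $s$ to be any $\omega(\log t)$, and no rate $\omega((\log m)/m)$ can be tolerated in general. Under that assumption the rate of Kearns and Li is optimal.

**Proof:** Fix $z\in Z^*$. Consider the following test of an oracle $G$. Run the algorithm on examples $(z,x)$, with $x$ uniform, labeled by $G(x)$. Then compare its hypothesis with $G$ at one more uniform point. For suitable $c\ge2$, this test has size at most $S(s)$, and $\tau\le2^{s/2}$.

If $G$ is a random function, the last point is new except with probability $\tau2^{-s}$. So the hypothesis is wrong there with probability at least $7/16$. We show that if $G=g_u$, then either guarantee makes this probability at most $1/4$. This contradicts security.

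Fix $u$. By property 3 of Theorem 2.4, there is a $\sigma$ for which
$$W=\{x:f_{z,u,\sigma}(z,x)\ne g_u(x)\}$$
has density $\beta'\le s/t\le1/16$.

For part 1, let $\mathcal D$ be uniform on the examples $(z,x)$ with $x\notin W$. When the adversary gets a turn, with probability $\beta't/s$ it supplies a uniform $x\in W$, and otherwise a uniform $x\notin W$. In both cases it uses the label $g_u(x)$. The examples are then distributed exactly as in the test. The probability of a wrong prediction at the last point is at most $1/16+1/8+\beta'\le1/4$.

For part 2, the distribution used in the test has $\mathrm{opt}\le s/t$. The probability of a wrong prediction is at most $1/16+1/8+1/16=1/4$. □

The hardness depends on the noise being adversarial. Under *random classification noise* of rate $\nu<1/2$, each label is flipped independently with probability $\nu$. In contrast with what is believed for parities, our classes remain easy.

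**Theorem 5.2** *The class $F_{s,t}$ is PAC learnable under every distribution, to error $\alpha$ and with confidence $1-\delta$, in the presence of random classification noise of rate at most a given $\nu<1/2$, in time polynomial in $t$, $1/\alpha$, $\log(1/\delta)$ and $1/(1-2\nu)$.*

**Proof:** Kearns [14] showed that, from noisy examples, one can estimate the noise-free probability of any efficiently testable event concerning an example and its label. The time is polynomial in $1/(1-2\nu)$, the inverse of the additive error, and the logarithm of the inverse failure probability. So it suffices to give an algorithm that uses polynomially many such estimates, together with unlabeled examples.

Let $\gamma=\alpha/(36t^2)$ and $\lambda=\alpha/(48t)$. Draw $O(\gamma^{-1}\log(1/(\gamma\delta)))$ unlabeled examples. With probability at least $1-\delta/2$, they include every example of probability at least $\gamma$, and every seed of marginal probability at least $\gamma$. For each example drawn, estimate to within $\gamma/3$ the probability of seeing that example with label 0. Put it in a set $N$ if the estimate is at least $2\gamma/3$. All members of $N$ are negative examples, and every negative example outside $N$ has probability less than $\gamma$.

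Let $Q$ be the set of negative examples outside $N$. Our first candidate hypothesis is 0 exactly on $N$. Its error is $\mathcal D(Q)$.

To obtain further candidates, perform the following search for each seed in the sample and each $\sigma$. Start with the empty string. At each of $s$ levels, consider both extensions $v$ of each retained string. Estimate to within $\lambda$ the probability that an example lies in $Q$ and that its second component refutes $(\sigma,v)$. Retain $v$ if the estimate is at most $\lambda$. Abandon the search if $2K$ strings are retained at some level. Each string retained at level $s$ gives a candidate, through the formula defining $f_{z,u,\sigma}$.

Suppose that $\mathcal D(Q)>\alpha/2$. Then the target's seed is in the sample. For this seed and the target's $\sigma$, all prefixes of the target's $u$ pass the test, since no negative example refutes them. We check that this search is not abandoned.

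Draw $3t$ examples independently from $\mathcal D$ conditioned on $Q$, and let $R$ be the set of their second components. They are distinct except with probability at most
$$\binom{3t}{2}\frac{2\gamma}{\alpha}\le\frac14.$$
For a string $v$ retained at level $j$, each draw refutes $(\sigma,v)$ with probability at most $4\lambda/\alpha=1/(12t)$. Thus, with probability at least $1/2$, both $|R|=3t$ and $v\in L_j(R,\sigma)$. By (1) and linearity of expectation, fewer than $2K$ strings are retained at level $j$.

In either case some candidate has error at most $\alpha/2$. Estimate the error of every candidate to within $\alpha/4$, and output the one with the smallest estimate. Its error is at most $\alpha$. □

## 6 Open problems

The algorithm of Theorem 4.1 is randomized, and we do not know whether a deterministic algorithm achieves the same tradeoff. Theorem 5.2 shows that our construction does not separate noise-free learning from learning with random classification noise. We do not know whether one-way functions suffice for that separation. Finally, it would be interesting to obtain the bound of Corollary 2.2, under a comparably weak assumption, for a natural concept class.
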